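# Every Meeting Counts: Optimal Deliberation Groups in Polynomial Time for Bounded Table Size and Number of Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

The members of a citizens' assembly deliberate at small tables, which are reshuffled between sessions and must meet demographic quotas. Barrett et al. (AAAI 2023) score a schedule by applying a concave function to the number of meetings of each pair, and they approximate the best score within $1-1/e$ using an ILP solver. We show that, for any fixed bounds on the table size and the number of features, an *exactly optimal* schedule can be computed in time polynomial in the numbers of participants and sessions. Under the same bounds, a randomized polynomial-time algorithm finds a schedule whose simultaneous approximation ratio, over all such objectives, is the best that the instance allows. Both results rest on a new existence theorem for combinatorial designs, in which the classes of points may have arbitrarily different sizes. Our results concern computational complexity; the polynomials have enormous degree.

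## 1 Introduction

How thoroughly can the members of a citizens' assembly be mixed? Organizers seat them at small tables, session after session. Each table should reflect the assembly in features such as age and gender, and each member should meet many others.

Barrett, Gal, Gölz, Hong, and Procaccia [3] formalized this task as the *table allocation problem*. A pair that meets $m$ times contributes $f(m)$ to the objective, for a concave *saturation function* $f$. They obtain a $(1-1/e)$-approximation for a given $f$, and an $\Omega(1/\log T)$-approximation for all $f$ at once, where $T$ is the number of sessions. Both algorithms solve an NP-hard problem for each session. The optimum itself remained out of reach, so their experiments could only bound the distance to it.

There are two reasons to expect that the optimum is hard to find. The objective generalizes maximum coverage, for which beating $1-1/e$ is NP-hard [8]. Moreover, even with small tables and few features, the problem includes the construction of Kirkman triple systems and orthogonal Latin squares. Having few kinds of participants does not reduce it to a small integer program, because the objective tracks which *individuals* meet.

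**Our approach and results.** We fix bounds on the table size and the number of features, two quantities that need not grow with the assembly. The numbers of participants and sessions, the make-up of the assembly, and the quotas are unrestricted. We prove the following.

- For any saturation function, an optimal schedule can be computed in deterministic polynomial time (Theorem 4.2).
- In randomized polynomial time, one can compute a list of schedules such that every schedule is matched or beaten, for all saturation functions at once, by a member of the list. This yields the best simultaneous approximation ratio of the instance (Theorem 5.1).
- For large assemblies with no quotas, or with certain simple quotas, one schedule is exactly optimal for all saturation functions (Theorem 5.2).

Without the bound on features, the problem is NP-hard even for tables of two. Without the bound on table size, it contains the existence problem for finite affine planes (Proposition 4.3).

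Our approach is to optimize over *plans*. A plan specifies how often each person sits at each kind of table and how often each pair meets. It must satisfy some counting identities, but it names only a bounded number of actual tables. Plans can be optimized by matching algorithms. Our main technical result, Theorem 3.2, turns every sufficiently regular and large plan into a schedule without any loss.

**Related work.** Barrett, Verpoort, and Gal [4] give a heuristic for table allocation that avoids ILP solvers. Barman, Fawzi, and Fermé [2] determine the approximability of concave coverage for explicitly listed sets. For the social golfer problem, which has no quotas and forbids repeated meetings, there are greedy guarantees [19] and explicit constructions for many parameters [16]. We know of no earlier polynomial-time algorithm that solves table allocation exactly for all fixed table sizes and numbers of features.

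The closest mathematical work is in design theory. Wilson [22] proved the existence of block designs, and Ray-Chaudhuri and Wilson [18] that of resolvable ones, for all large admissible orders. Keevash [14, 15] and Glock et al. [10] proved far more general decomposition theorems. These decompose a given host graph under density and pseudorandomness hypotheses, and the partite theorems in [14, 15] assume parts of comparable size. Unequal parts have been studied in particular families, such as generalized packings [1] and designs with a hole [7]. Haxell and Rödl [12] approximate packings in arbitrary graphs up to an additive $o(n^2)$. In our problem, the host graph must be chosen, no error is allowed, and class sizes and meeting frequencies may lie on unrelated scales.

We use one of Keevash's theorems as a black box, and only on graphs of constant size. Representing sessions by extra vertices is a standard device [14]. Correcting errors by signed local moves goes back to the theory of integral designs [11].

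## 2 Model

**Table allocation.** Following [3], an instance has $n$ agents, $k\le n$ tables, $T$ sessions, and a set $F$ of features. A feature $\varphi$ is a set $A_\varphi$ of agents with quotas $\ell_\varphi\le u_\varphi$. A *valid table* is a set of $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ agents containing between $\ell_\varphi$ and $u_\varphi$ members of each $A_\varphi$. A *partition* divides the agents into $k$ valid tables, and we assume that one exists. A *schedule* consists of $T$ partitions. The *table size* is $s=\lceil n/k\rceil$.

Agents with the same features form a *type*. The *composition* of a table lists its number of agents of each type, and determines whether the table is valid.

**Objectives.** A saturation function $f:\mathbb N\to\mathbb R_{\ge0}$ is nondecreasing and concave, with $f(0)=0$. If agents $i,j$ share a table $m_{i,j}$ times in a schedule $Z$, then $\hat f(Z)=\sum_{\{i,j\}}f(m_{i,j})$. The *simultaneous ratio* of $Z$ is the largest $\alpha\le1$ such that $\hat f(Z)\ge\alpha\hat f(Z')$ for all $f$ and all schedules $Z'$.

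We take $f(1),\dots,f(T)$ to be given as rationals and set $f(m)=f(T)$ for $m>T$. Polynomial time means polynomial in $n$, $T$, and the encoding length of these values.

## 3 Table Allocation as a Design Problem

Let $V$ be a set of vertices, partitioned into types $V_1,\dots,V_t$. A *profile* is a vector $P\in\mathbb N^t$ with $P_a\le|V_a|$. A *$P$-clique* is a set with $P_a$ vertices of each type $a$. For a multiset $D$ of cliques, the multigraph $G_D$ assigns to each pair the number of cliques containing it.

The pairs between two types, or inside one type, form a *layer*. A multigraph $H'$ is *at least as even* as $H$, written $H'\preceq H$, if
$$\sum_e g(H'(e))\le\sum_e g(H(e))$$
on every layer and for every convex $g:\mathbb N\to\mathbb R$. In that case, if $H$ takes only one value or two consecutive values on a layer, $H'$ takes no other values there.

To encode table allocation, let $V$ consist of the agents, the sessions, and an extra vertex $\star$. The sessions form one type, and $\star$ forms another. A valid table $\Delta$ in session $\tau$ becomes the clique $\Delta\cup\{\tau,\star\}$. Whether a set has this form depends only on its profile, even if types are subdivided.

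Call a multigraph *valid* if it equals $1$ on all session–agent pairs and $k$ on all session–$\star$ pairs. A multiset $D$ of the above cliques is a schedule exactly when $G_D$ is valid. Passing to a multigraph that is at least as even preserves validity and decreases no objective $\hat f$.

**Plans.** Fix a set of allowed profiles. A *plan* consists of a multiset $D_0$ of allowed cliques, numbers $N_P,d_P(x)\in\mathbb N$ for all allowed $P$ and $x\in V$, and a multigraph $G$, such that for all types $a,b$,
$$\sum_{x\in V_a}d_P(x)=P_aN_P\qquad\text{for all }P,\tag{1}$$
$$\sum_{y\in V_b\setminus\{x\}}G(xy)=\sum_Pd_P(x)\,(P_b-\mathbb 1\{a=b\})\qquad\text{for all }x\in V_a.\tag{2}$$
Its *meeting graph* is $H=G_{D_0}+G$. Any multiset of allowed cliques gives a plan: put some cliques in $D_0$, and let $N_P$, $d_P$, and $G$ count the others.

A plan is *$C$-bounded* if the numbers of types, of profiles, of cliques in $D_0$, and of vertices per clique are at most $C$. It is *$C$-regular* if, in addition, $|d_P(x)-d_P(x')|\le C$ whenever $x,x'$ have the same type. It is *$L$-large* if each $|V_a|$ is $1$ or at least $L$, and each $N_P$ is $0$ or at least $L$.

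**Lemma 3.1.** *For every $C_0$ there is a $C$ such that every $C_0$-bounded plan can be replaced by a $C$-regular plan, with the same $D_0$ and $N_P$, whose meeting graph is at least as even.*

*Proof.* Among the plans with the same $D_0$ and $N_P$ and an at least as even meeting graph, take one minimizing $\sum_{P,x}d_P(x)^2$. For $x,x'\in V_a$, let $z_P=d_P(x)-d_P(x')$, and define the linear forms $\ell_b(z)=\sum_Pz_P(P_b-\mathbb 1\{a=b\})$.

Fixing the weak signs of all $z_P$ and $\ell_b(z)$ defines one of boundedly many rational cones. By Gordan's lemma, the integer points of each cone are generated under addition by finitely many nonzero integer vectors in that cone. Let $e_0$ be the number of edges of $G_{D_0}$. If $\|z\|_\infty$ exceeds a suitable constant, some generator $v$ occurs at least $e_0+2$ times in a representation of $z$.

Subtract $v$ from $d(x)$ and add it to $d(x')$. This preserves (1) and nonnegativity, and it lowers the sum of squares. To restore (2), consider a type $b$ with $\ell_b(v)>0$. Then
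$$\sum_{y\in V_b\setminus\{x,x'\}}\big(G(xy)-H(x'y)\big)\ge\ell_b(z)-e_0\ge\ell_b(v).$$
We can therefore move $\ell_b(v)$ edges of $G$ from pairs $xy$ to the corresponding pairs $x'y$, moving at most $\max\{0,G(xy)-H(x'y)\}$ for each $y$. This keeps $G$ nonnegative, keeps $H$ at least as even, and preserves the degree of $y$ into $V_a$. The case $\ell_b(v)<0$ is symmetric. We have contradicted minimality. □

**Theorem 3.2 (Realization).** *For every $C$ there is an $L=L(C)$ with the following property. Given a $C$-regular, $L$-large plan with meeting graph $H$, one can find a multiset $D$ of allowed cliques such that*

- *$D$ has $N_P$ cliques of each profile $P$, of which $d_P(x)$ contain $x$, and*
- *$G_{D_0}+G_D\preceq H$.*

*For fixed $C$, the algorithm is deterministic and polynomial in $|V|+\sum_PN_P$.*

The full proof is in Appendix B. In outline, we cut each type into blocks of constant size and share the required meetings among *pieces*, each of which spans a few blocks. Within a piece, the meetings form a random-like graph. We adjust these graphs until each vertex has equal degrees to all other blocks of its piece, routing the corrections along expanders so that every graph changes only slightly. Keevash's theorem then says that each piece decomposes into cliques, and exhaustive search finds the decomposition. Vertices that occur only a bounded number of times in a profile are inserted afterwards.

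## 4 Exact Optimization for One Saturation Function

Fix bounds on $s$ and $|F|$. A schedule may involve small types and rarely used profiles. We handle the former by splitting them and the latter by listing their cliques in $D_0$.

**Lemma 4.1.** *There is a constant $C^*$ such that, for every schedule $Z$, there are $c,C\le C^*$ with the following property. After all types with fewer than $c$ vertices are split into singletons, some $C$-regular, $L(C)$-large plan has a meeting graph $H\preceq G_Z$.*

*Proof.* Initially there are at most $t_0=2^{|F|}+2$ types. After splitting at a threshold $c$, the number of allowed profiles is at most a constant $p(c)$. For a second threshold $c'$, put into $D_0$ the cliques of $Z$ whose profile occurs fewer than $c'$ times. Lemma 3.1 turns the resulting plan into a $C(c,c')$-regular one.

For each $c$, fix an increasing sequence $c'_0,\dots,c'_{p(c)+1}$ with $c'_{i+1}\ge L(C(c,c'_i))$, and call its last term $\Lambda(c)$. Also fix an increasing sequence $c_0,\dots,c_{t_0+1}$ with $c_{i+1}\ge\Lambda(c_i)$.

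By the pigeonhole principle, some interval $[c_i,c_{i+1})$ contains no type size. Take $c=c_i$. Likewise, some interval $[c'_j,c'_{j+1})$ contains none of the profile counts of $Z$. Take $c'=c'_j$. All unsplit types and all nonzero $N_P$ are now at least $L(C(c,c'))$. □

**Theorem 4.2.** *For any fixed bounds on the table size and the number of features, a schedule maximizing $\hat f$ can be computed in deterministic polynomial time.*

*Proof.* Enumerate $c,C\le C^*$, the at most $C$ cliques of $D_0$, and the numbers $N_P\le kT$, retaining the $L(C)$-large choices. In a $C$-regular plan, $d_P(x)$ is within $C$ of $P_aN_P/|V_a|$, so each type has boundedly many possible vectors $d(x)$. Vertices of one type that do not occur in $D_0$ are interchangeable. It thus suffices to enumerate the vectors of the vertices in $D_0$, and how many other vertices of each type have each vector. Keep the choices that are $C$-regular and satisfy (1). There are polynomially many.

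For each choice, (2) prescribes the degrees of $G$ separately in each layer. On the session–agent and session–$\star$ layers, validity of $H$ determines $G$, and we check that it is nonnegative and has these degrees.

On a layer of agent pairs, replace each pair $e$ by $kT$ parallel edges, the $i$th of weight
$$f(G_{D_0}(e)+i)-f(G_{D_0}(e)+i-1).$$
By concavity, a maximum-weight subgraph with the prescribed degrees maximizes $\sum_ef(H(e))$. Such a subgraph can be found, or shown not to exist, by weighted matching [20]. Treat the remaining layers in the same way with weight zero.

By Lemma 4.1, the best valid plan found has at least the value of an optimal schedule. Apply Theorem 3.2 to it. The multiset $D_0+D$ is a schedule of at least this value. □

**Proposition 4.3.** *With unboundedly many features, maximizing $\hat f$ is NP-hard for $s=2$ and $T=3$. With no features and unbounded $s$, an exact algorithm decides whether an affine plane of a given order exists.*

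*Proof.* Take $f(m)=\min\{m,1\}$. Given a cubic graph, let its vertices be the agents, and let each non-edge be a feature with quotas $0$ and $1$. Partitions into tables of two are perfect matchings. Three sessions achieve value $3n/2$ exactly when the graph is 3-edge-colorable, which is NP-complete to decide [13]. (Graphs without a perfect matching can be rejected beforehand.)

For the second claim, take $n=k^2$ and $T=k+1$. There are exactly $\binom n2$ meetings, so all pairs meet exactly when the tables are the lines of an affine plane. □

## 5 Exact Optimization for All Saturation Functions at Once

Theorem 3.2 does not refer to a saturation function. This lets us compute every tradeoff between objectives that an instance permits.

**Theorem 5.1.** *For any fixed bounds on the table size and the number of features, a randomized polynomial-time algorithm outputs a list of schedules such that, with probability at least $1-2^{-n}$, the following holds. For every schedule $Z$, some listed $Z'$ has $\hat f(Z')\ge\hat f(Z)$ for all saturation functions $f$. In particular, a schedule with maximum simultaneous ratio can be found with this probability in polynomial time.*

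*Proof.* Use the enumeration from Theorem 4.2, but treat the layers of agent pairs differently. A layer involving a singleton type is determined by (2). In any other layer, Lemma B.1(a) lets us assume that the plan from Lemma 4.1 has all values of $H$ in an integer interval $[u,u']$. This interval has bounded length and is determined by the enumerated data.

Give each pair $e$ the base multiplicity $b(e)=\max\{u,G_{D_0}(e)\}$, and one optional edge of each *rank* $b(e)+1,\dots,u'$. For every vector $(h_i)$, search for a choice of optional edges that produces the prescribed degrees and has exactly $h_i$ edges of rank $i$. There are polynomially many vectors. With weight $(n^2+1)^{i-u}$ on rank $i$, each search reduces to finding a perfect matching of a given, polynomially bounded weight. This takes randomized polynomial time [17], and repetition makes all searches succeed with the stated probability.

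Suppose that $(h_i)$ describes $H$, with the lowest ranks used first on every pair. The increments of a convex function are nondecreasing, so every solution for this vector is at least as even as $H$ on the layer. Combine the solutions for the boundedly many layers in all ways, and realize each resulting plan. This gives the list.

Finally, on $\{0,\dots,T\}$, every saturation function is a nonnegative combination of the functions $\min\{m,r\}$ with $1\le r\le T$ [3]. These $T$ objectives therefore determine the simultaneous ratio. The list contains an optimum for each of them, so we can compute the ratio of every listed schedule and select the best. □

For simple quotas, no tradeoff arises at all.

**Theorem 5.2.** *For every $s$ there is an $n_0$ with the following property. Suppose that tables have size at most $s$, every type has at least $n_0$ agents, and valid tables have at most two compositions, which differ by at most one in each type. Then, for every $T$, a single schedule maximizes $\hat f$ for all saturation functions $f$.*

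This covers large assemblies without quotas, whether or not $k$ divides $n$. When $k$ divides $n$, it also covers the tightest quotas on one binary attribute with two large classes.

*Proof.* There are at most $2s$ agent types. Let $L=L(2s+2)$ and $n_0=sL+2$. All partitions use each composition $P$ the same number $k_P$ of times. Hence all schedules have the same number of meetings in each layer. By concavity, it suffices to find a schedule whose meeting counts differ by at most one within each layer.

Suppose that $T\ge L$. Set $N_P=Tk_P$, give each session $d_P=k_P$, and set $d_P(\star)=N_P$. Distribute the degrees for one composition as equally as possible within each agent type. Choose those for the other composition so that each agent's degrees sum to $T$. In every agent layer, the degrees required by (2) then differ by at most one on each side.

These degrees are attained by a multigraph with two consecutive multiplicities. Indeed, take a constant multigraph plus a simple graph with the remaining number of edges and the least sum of squared degrees, and relabel its vertices. On the other layers, use the values that every schedule has. Theorem 3.2 realizes this plan.

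If $T<L$, use the first $T$ sessions of the schedule for $L$ sessions. Its agent layers have average multiplicity below one, so no pair meets twice. □

## 6 Discussion

For bounded table size and number of features, the optimum of table allocation is determined by a bounded number of explicit tables, counting identities, and a matching problem. Since evenness is preserved layer by layer, Theorem 4.2 also allows a different saturation function for each pair of types. Organizers could use this to give more weight to meetings across political lines.

Our algorithms do not replace those of [3, 4] in practice. The constants inherited from Keevash's theorem are enormous, and they enter the exponent through the enumeration of plans. We leave open whether the problem is fixed-parameter tractable in $s+|F|$. A more practical question is how closely plans bound the optimum on real assemblies, since every schedule gives a plan regardless of the assembly's size.

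# Appendix

## A Tools

The following is a special case of [14, Theorem 1.7], also stated as [15, Theorem 2.4]. The case $r=2$ is trivial.

**Theorem A.1 (Keevash).** *For every $r\ge2$ there is an $h$ such that, for every $w_0>0$, there are $\eta>0$ and $q_0$ with the following property. Let $q\ge q_0$ and $w\in[w_0,1]$. Let $\Gamma$ be a simple $r$-partite graph with parts of size $q$ or $q+1$, such that*

- *each vertex has equally many neighbors in all other parts, and*
- *each set $X$ of at most $h$ vertices outside a part $B$ has $(w^{|X|}\pm\eta)|B|$ common neighbors in $B$.*

*Then the edges of $\Gamma$ can be partitioned into copies of $K_r$.*

We also use *dependent rounding* [21]. Given numbers $w_j\in[0,1]$, it produces a random set $S$ whose size is $\sum_jw_j$ rounded down or up, with $\Pr[j\in S]=w_j$ and $\Pr[j,j'\in S]\le w_jw_{j'}$ for $j\ne j'$.

The next lemma is the argument of Beck and Fiala [6].

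**Lemma A.2.** *Consider finitely many explicitly given random vectors, each taking nonnegative integer values with coordinate sum at most $\Delta$. In polynomial time, one can choose an outcome for each so that every coordinate of their sum is within $2\Delta$ of its expectation.*

*Proof.* Regard the probabilities as variables, and suppose that $v>0$ of them are fractional. Each random vector has either no fractional variables or at least two. Preserving its total probability thus imposes at most $v/2$ equations overall.

Also preserve each coordinate whose coefficients on fractional variables sum to more than $2\Delta$. There are fewer than $v/2$ of these. Move in the kernel of the equations until a variable reaches $0$ or $1$, and repeat. A coordinate changes by at most $2\Delta$ after it ceases to be preserved. □

For every finite set $U$, fix a bounded-degree graph, *the expander on $U$*, in which every $S\subseteq U$ has $\Omega(\min\{|S|,|U\setminus S|\})$ outgoing edges. One is obtained in polynomial time from a Gabber–Galil expander [9] by identifying vertices in groups of bounded size. Call an edge weighting *null* if it sums to zero at every vertex.

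**Lemma A.3.** *In each statement below, the input has integer entries of absolute value at most $K$. The combination has integer coefficients $O(K)$ and can be found in polynomial time.*

*(a) A vector on $U$ with sum zero is a combination of the vectors $\mathbf 1_u-\mathbf 1_{u'}$, for expander edges $uu'$.*

*(b) A matrix on $U\times U'$ with zero row and column sums is a combination of the matrices $(\mathbf 1_u-\mathbf 1_{u'})\otimes(\mathbf 1_v-\mathbf 1_{v'})$, for expander edges $uu'$ and $vv'$.*

*(c) A complete bipartite graph, or a complete graph on at least three vertices, has a family of integer null weightings, called* moves, *of which every null weighting is a combination. Each move has $\ell_1$-norm at most $12$, and each edge is in the support of $O(1)$ moves.*

*Proof.* (a) The sum over any $S$ is at most $K\min\{|S|,|U\setminus S|\}$ in absolute value. Apply the integral max-flow min-cut theorem.

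(b) Represent each column by a flow as in (a). Since the row sums vanish, these flows add up to a circulation with entries $O(K|U'|)$. By total unimodularity, it is a sum of $|U'|$ integer circulations with entries $O(K)$ [5]. Subtract one from each column's flow. On every expander edge of $U$, the flow values now sum to zero across columns. Apply (a) to these values.

(c) The bipartite case is (b). For the complete graph on $U$, fix a cyclic order with successor $u\mapsto u^+$. Define a linear map $\psi$ from matrices to edge weightings. It sends the cell $(u,v)$ to the edge $uv$ if $u\ne v$, and sends $(u,u)$ to $uu^+-u^+u^{++}+u^{++}u$. The sum at a vertex of the image equals the corresponding row sum plus column sum. Let the moves be the images of the elementary matrices in (b). They are null and satisfy the stated bounds.

A null weighting splits into closed walks whose edges alternate between positive and negative units. Direct the edges of each walk from its odd positions to its even positions. This gives a preimage under $\psi$ with zero row and column sums and entries at most $K$ in absolute value. Apply (b). □

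## B Proof of the Realization Theorem

**Removing trivial parts.** Delete the profiles with $N_P=0$ and the singleton types. By (1) and (2), multiplicities at deleted vertices are determined by $N_P$ and $d_P$, so these vertices can be restored at the end. Profiles that now coincide as vectors are still treated as distinct.

Write $G_0$ for what remains of $G_{D_0}$, and put $n_a=|V_a|$. The *density* $\rho$ of a layer is the average of $G$ on it.

**Separating scales.** We may assume that $C\ge2$ and that none of the numbers
$$N_P/n_a,\qquad \rho,\qquad 1/\operatorname{dist}(\rho,\{1,2,\dots\})$$
lies in the interval $(C,L)$, where $1/0=\infty$. Indeed, suppose the theorem holds under this assumption with threshold $L'(C)>C$. There are at most $3C^2$ such numbers. Among the first $3C^2+1$ intervals between consecutive terms of $C,L'(C),L'(L'(C)),\dots$, one contains none of them. Its left endpoint can serve as the regularity constant.

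**Terminology.** A type $a$ with $P_a\ge1$ is *thick* for $P$ if $N_P\ge Ln_a$, and *thin* for $P$ if $N_P\le Cn_a$. The *core* of a $P$-clique consists of its vertices of thick types.

Each layer is of one of three kinds, and has an associated integer $\lambda$.

- A *loose* layer has $\rho\le C$, at distance at least $1/C$ from every positive integer. Put $\lambda=\lfloor\rho\rfloor$.
- A *critical* layer has $\rho\le C$, within $1/L$ of a positive integer $\lambda$.
- A *high* layer has $\rho\ge L$. Put $\lambda=\lfloor\rho\rfloor$.

Critical and high layers are called *tight*.

Order the profiles by nondecreasing $N_P$. A profile *uses* a layer if its cliques contain pairs of that layer. The last profile to use a layer is its *owner*.

We choose constants $C\ll A\ll M\ll1/\varepsilon\ll q\ll L$, each sufficiently large in terms of its predecessors. In Steps 1–3, implicit constants depend only on $C$. From Step 4 on, they may also depend on $A$ and $M$.

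For a layer between types $a$ and $b$, counting pairs gives
$$N_P=O(\rho n_an_b)\ \text{ if $P$ uses it},\qquad N_P=\Theta(\rho n_an_b)\ \text{ if $P$ owns it}.\tag{3}$$
Thus, if $\lambda\ge1$, both types are thick for the owner. A profile for which either type is thin contributes only $O(1/L)$ to $\rho$.

Sort each type by the vectors $d(x)$, of which there are $O(1)$. Cut it into $\nu_a=\lfloor n_a/q\rfloor$ consecutive *blocks* of size $q$ or $q+1$. A *block pair* consists of two distinct blocks.

### Step 1: Smoothing the Meeting Graph

**Lemma B.1.** *In polynomial time, $G$ can be modified, preserving (2) and keeping $H=G_0+G$ at least as even, so that*

*(a) $G(e)=\rho+O(1)$ on every layer, and*

*(b) on a critical layer, each vertex $x$ has $G(xy)\ne\lambda$ for only $O(1)$ vertices $y$ of each other block.*

*Part (a) does not require the separation of scales.*

*Proof.* Work in the layer between $V_a$ and $V_b$. Statements about one side also apply to the other. For four distinct vertices $x,x'\in V_a$ and $y,y'\in V_b$, a *switch* moves one edge from $xy$ to $x'y$ and one from $x'y'$ to $xy'$. It preserves (2). All our switches keep $G$ nonnegative and move edges to pairs where $H$ is strictly smaller, so they keep $H$ at least as even.

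*Bounding the multiplicities.* Switch as long as $G(xy)\ge H(x'y)+2$ and $G(x'y')>H(xy')$ for some four vertices. Each switch decreases $\sum_eH(e)^2$.

Afterwards, fix $x,x'$, and suppose that some $y$ has $G(xy)\ge H(x'y)+2$. Then all numbers $H(xy')-G(x'y')$ are nonnegative. By (2) and regularity, they sum to $O(1)$. Hence, for all $x,x'$,
$$G(xy)\ge H(x'y)+2\quad\text{for only $O(1)$ vertices }y,\tag{4}$$
and $G(xy)\le G(x'y)+O(1)$ for all $y$. Any two pairs of the layer are linked by at most two changes of an endpoint. This proves (a).

*Bounding the total deviation.* Now let the layer be critical. Let $U_0$ be the set of $O(1)$ vertices touched by $G_0$. Set $\delta(e)=G(e)-\lambda$ if $G_0(e)=0$, and $\delta(e)=0$ otherwise. Write
$$\operatorname{net}(x)=\sum_y\delta(xy),\qquad\operatorname{dev}(x)=\sum_y|\delta(xy)|.$$
On $V_a$, the values of $\operatorname{net}$ are $O(n_b/L)$ and differ from one another by $O(1)$.

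Let $p_y$ and $m_y$ count the pairs at $y$ with positive and negative $\delta$. By (4), $\sum_{y\in V_b}p_ym_y=O(n_a^2)$. By (a), $\operatorname{dev}(y)\le O(\sqrt{p_ym_y})+|\operatorname{net}(y)|$. Cauchy–Schwarz gives
$$\sum_e|\delta(e)|=O(n_an_b/\sqrt L).$$
Each remaining switch passes two units of deviation to pairs that had none. It preserves this sum and (a).

*Spreading the deviation over vertices.* Put $\theta=L^{-1/5}$, and call $x\in V_a$ *heavy* if $\operatorname{dev}(x)>\theta n_b$. Only an $O(L^{-3/10})$ fraction of either type exceeds even half of its threshold.

A heavy $x$ has $\Omega(\theta n_b)$ pairs of each sign. So there are non-heavy $y,y'$ with $\delta(xy)>0>\delta(xy')$. Almost every $x'\in V_a\setminus U_0$ satisfies $\operatorname{dev}(x')\le\theta n_b/2$ and $\delta(x'y)=\delta(x'y')=0$. Switching transfers two units of deviation from $x$ to such an $x'$ and makes no new vertex heavy. Repeat until no vertex is heavy.

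*Spreading the deviation over blocks.* Let $\operatorname{dev}(B,B')$ be the sum of $|\delta|$ between two blocks, possibly equal, and let $\Phi$ be the sum of the squares of these numbers. Since no vertex is heavy, only an $O(q^2\theta)$ fraction of blocks have nonzero deviation to any given block. We decrease $\Phi$ by two operations, neither of which creates a heavy vertex.

First, suppose that $x$ has pairs of both signs, one of which lies between blocks of deviation at least $3$. Take that pair and one of the opposite sign, with other endpoints $y,y'$. Switch as above, also requiring that the block of $x'$ contains none of $x,y,y'$ and has no deviation to the blocks of $y,y'$. If $y,y'$ lie in different blocks, $\Phi$ loses at least $6$ and gains $2$. Otherwise, it loses at least $8$ and gains $4$.

Second, suppose that the first operation is unavailable, and that $x\in B\subseteq V_a$ has deviation more than $c$ into a block $B'\ne B$. Here $c\ge10$ is a constant that is at least twice the variation of $\operatorname{net}$ within a type. All nonzero pairs at $x$ have one sign. We treat the positive case; for the negative case, reverse the switch. Put $K=\operatorname{dev}(x)=\operatorname{net}(x)>c$. Every vertex of $V_a$ has $\operatorname{net}$ between $K/2$ and $2K$.

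If $\operatorname{dev}(B,B'')\ge3$, all deviation between $B$ and $B''$ lies at vertices whose nonzero pairs have a single sign. Such vertices of $B$ carry total deviation $O(qK)$, so there are $O(qK)$ such blocks $B''$, including $B'$. Call $y'$ *bad* if it lies in one of these blocks or in $B\cup U_0$, or if $\delta(xy')\ne0$. There are $O(q^2K)$ bad vertices, and they carry deviation $O(q^2K\theta n_a)$.

At least $n_a/2$ vertices $x'\in V_a\setminus(B\cup B'\cup U_0)$ lie in blocks with no deviation to $B'$. They carry positive deviation at least $Kn_a/4$. Hence one of them has $\delta(x'y')>0$ for a vertex $y'$ that is not bad. Switch, using any $y\in B'$ with $\delta(xy)>0$. The deviation at each vertex is unchanged, while $\Phi$ loses at least $2c-1$ and gains at most $1+5$.

When neither operation applies, (b) holds. All potentials used are polynomially bounded nonnegative integers. □

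We now fix the meetings to be covered. Define the *supply* $\sigma$ to equal $G$ on tight layers. On loose layers, put
$$\sigma(e)=\begin{cases}\max\{0,\lambda-G_0(e)\}&\text{if $e$ lies inside a block},\\ \max\{0,\lambda+1-G_0(e)\}&\text{otherwise}.\end{cases}$$
It suffices to find $D$, with the prescribed $N_P$ and $d_P$, such that
$$G_D=\sigma\ \text{ on tight layers and inside blocks},\qquad\sigma-1\le G_D\le\sigma\ \text{ elsewhere}.\tag{5}$$

This is clear for tight layers. On a loose layer, $G_D$ and $G$ have the same total. We may therefore subtract an affine function from a convex $g$ and assume that $g(\lambda)=g(\lambda+1)=0$. By (5), on each pair $e$, the value $G_0(e)+G_D(e)$ minimizes $g$ over the integers that are at least $G_0(e)$. Thus $G_0+G_D\preceq H$.

### Step 2: Covering the Pairs Inside Blocks

Consider a layer inside a type $a$ with $\lambda\ge1$, and let $P$ be its owner. For each pair $e$ inside a block, we extend each of its $\sigma(e)$ copies to a core for $P$, called a *seed*. The other vertices of a seed will lie in distinct further blocks.

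Select these blocks by applying Lemma A.2 to uniformly random choices, tracking the number of seeds of each profile on each block and block pair. Each block starts $O(\lambda q^2)$ seeds, and $\lambda q^2\nu_a=O(qN_P/L)$ by (3). Using (3) again, we obtain two bounds.

- A block of a type $b$ that is thick for $P$ meets $O(1+q^2N_P/(Ln_b))$ seeds of $P$.
- A block pair in a layer of density $\rho$ is met by $O(1+q^3\rho/L)$ seeds in total.

Choose the vertices in the selected blocks one at a time, without exceeding the supply. In a layer that is not high, the second bound and Step 1 exclude only $O(1)$ vertices at each choice. In a high layer, no supply is exhausted.

Let $\sigma'$, $N'_P$, and $d'_P$ be the supply, counts, and degrees left after subtracting the seeds. No supply remains inside blocks. We have $N'_P=(1+O(\varepsilon))N_P$, and
$$d'_P(x)=(1+O(\varepsilon))P_aN_P/n_a\qquad\text{for $x\in V_a$, with $a$ thick for $P$}.\tag{6}$$
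Between blocks, $\sigma'=(1\pm\varepsilon)\rho$ on high layers. It equals $\lambda$ on critical layers and $\lambda+1$ on loose layers, except for $O(1)$ pairs per vertex and block.

### Step 3: Choosing the Pieces

In this step, consider only profiles whose cores have at least two vertices. A *$P$-set* consists of $P_a$ distinct blocks of each thick type $a$. A *piece* of $P$ is a copy of a $P$-set. Each piece $j$ will get a weight $w_j$ and will eventually produce about $w_jq^2$ cores.

To permit corrections, we need pieces that share most of their blocks. Define three kinds of *templates* for $P$.

- **(T1)** For each thick type and each edge $BB'$ of the expander on its blocks, take the family $\{\{B\},\{B'\}\}$.
- **(T2)** For each tight layer owned by $P$, apply Lemma A.3(c) to its graph of block pairs. Take the support of each move.
- **(T3)** For each such layer and each of its blocks $B$, consider the expander on the blocks paired with $B$ in the layer. For each edge $B'B''$, take $\{\{B,B'\},\{B,B''\}\}$.

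A *bundle* for a template is obtained by choosing a set $R$ of blocks, disjoint from all blocks of the template, that completes its members to $P$-sets. The bundle contains one piece $S\cup R$ for each member $S$.

Create $A\lceil N_P/(q^2\nu_a)\rceil$ bundles for each template (T1) on type $a$, and $A\lambda$ bundles for each template (T2) or (T3). For now, choose each $R$ uniformly at random.

Let $\mu_P$ be $N_P/q^2$ divided by the number of $P$-sets. Each block or block pair is a member of $O(1)$ templates. Moreover, $N_P/(q^2\nu_a)\ge L/q$ for thick types, and $\lambda\nu_a\nu_b=O(N_P/q^2)$ for owned tight layers. Hence each $P$-set occurs $O(A)\mu_P$ times in the bundles, in expectation.

Since $M\gg A$, we can add further pieces so that every $P$-set occurs exactly $M\mu_P$ times in expectation. Let the number added for each $P$-set be a random choice between two consecutive integers. Now apply Lemma A.2 to all these choices. For each $P$, the total number of pieces, and the number containing any given block or block pair, are then within $O(1)$ of their expectations.

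If the cores of $P$ contribute $\rho_P$ to the density of a layer, the expected number of pieces of $P$ on each of its block pairs is $(1+O(q/L))M\rho_P$. These contributions sum to $\rho-O(1/L)$.

Start with all weights equal to $1/M$. We improve their accuracy on each tight layer. Let $E(\pi)=O(1)$ be the number of pieces containing the block pair $\pi$, minus its expectation. The sum $r_B$ of $E$ at a block $B$ is also $O(1)$, because it is a fixed linear combination of the errors in the numbers of pieces containing $B$. Writing $r=\sum_\pi E(\pi)$, define
$$E_1(BB')=\begin{cases}\dfrac{r_B}{\nu_b}+\dfrac{r_{B'}}{\nu_a}-\dfrac r{\nu_a\nu_b}&\text{if }B\subseteq V_a,\ B'\subseteq V_b,\ a\ne b,\\[3mm]\dfrac{r_B+r_{B'}}{\nu_a-2}-\dfrac{2r}{(\nu_a-1)(\nu_a-2)}&\text{if }B,B'\subseteq V_a.\end{cases}$$
Then $E_1=O(q/L)$, and $E-E_1$ is null. After clearing denominators, Lemma A.3(c) writes $E-E_1$ as a combination of moves with rational coefficients $O(1)$. Subtract $1/M$ times this combination from the weights, sharing each move equally among its bundles.

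A move sums to zero at every block, and the pieces of its bundle share $R$. Applying it therefore leaves unchanged the overall total, the total at each block, and the total at every block pair outside its support. Each weight changes by $O(1/(AM))$. We conclude:

- **(W1)** All weights lie in $[1/(2M),2/M]$.
- **(W2)** The total weight on a block pair is $(1+O(q/L))\rho$ in tight layers, and $\rho+O(1/M)$ in loose layers.
- **(W3)** The pieces of $P$ have total weight $(1+O(\varepsilon))N_P/q^2$. Those containing a given block of thick type $a$ have weight $(1+O(\varepsilon))P_aN_P/(q^2\nu_a)$.
- **(W4)** In a tight layer, each block pair lies in between $M\rho/2$ and $2M\rho$ pieces, of which $\Omega(M\rho)$ belong to the owner.

### Step 4: Distributing the Supply

The *slots* of a block pair $\pi$ are the pieces containing it. In a loose layer, add a *dummy* slot that brings the total weight to $\lambda+1$. It will hold unused supply. Unless the dummy is the only slot, all slot weights lie in $[1/(2M),1-1/(2M)]$, by (W1), (W2), and the definition of looseness.

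In a high layer, divide the slots of $\pi$ into *batches* of weight between $1/\varepsilon$ and $3/\varepsilon$. In other layers, use a single batch. Independently for each batch and each vertex pair $e$ between the blocks of $\pi$, select a set of slots by dependent rounding. Let $I_{j,\pi}$ be the simple graph of pairs that selected slot $j$.

Put $\gamma=(4M)^{-4}$, and let $h$ be large enough for Theorem A.1 with every $r\le C$. We require the following.

- **(R1)** For every piece $j$ and block $B$ of $j$, each set $X$ of at most $h$ vertices from its other blocks has $(w_j^{|X|}\pm\varepsilon)|B|$ common neighbors in $B$ in the graph $\bigcup_\pi I_{j,\pi}$.
- **(R2)** For each profile $P$, consider the expander on the slots of $\pi$ that do not belong to profiles before $P$. For every edge $jj'$ and all distinct $x,x'$ in one block of $\pi$, at least $\gamma q$ vertices $y$ satisfy $xy\in I_{j,\pi}\setminus I_{j',\pi}$ and $x'y\in I_{j',\pi}\setminus I_{j,\pi}$.
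- **(R3)** In a critical layer, at each vertex of $\pi$, all but at most $\varepsilon q$ pairs lie in exactly $\lambda$ of the graphs $I_{j,\pi}$.

All these counts are sums of independent indicators. In (R2), each $y$ qualifies with probability at least $(2M)^{-4}$. In (R3), each pair is exceptional with probability $O(q/L)$. Form one bad event for each piece, each adjacent pair of slots, and each critical block pair. By Hoeffding's inequality and a union bound, each has probability at most some $p$ that tends to zero as $q$ grows.

We can avoid all bad events deterministically. Regard all selections in one batch as one variable. Each event depends on at most $C^2$ variables, and each variable affects at most $K=O(M/\varepsilon)$ events. Fix the variables one at a time. By Markov's inequality, some outcome multiplies the conditional probability of each affected event by at most $K+1$. It can be found by enumerating boundedly many outcomes. At the end, each event has probability at most $(K+1)^{C^2}p<1$, and so does not occur.

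Next, modify the graphs $I_{j,\pi}$ into simple graphs $W_{j,\pi}$ whose sum is exactly $\sigma'$ on $\pi$.

In a layer that is not high, only $O(\varepsilon q)$ pairs at each vertex need a correction. Remove each such pair from, or add it to, the required number of graphs. Additions occur only in critical layers, where there are enough slots by (W4) and Lemma B.1(a).

In a high layer, each pair lies in $(1+O(\varepsilon))\rho$ graphs and is absent from at least $\rho$ others. It needs $O(\varepsilon\rho)$ additions or removals. Assign these corrections disjoint groups of $\Omega(1/\varepsilon)$ eligible slots, and choose one slot uniformly from each group. The expected number of changes at a given slot and vertex is $O(\varepsilon q)$. Lemma A.2 achieves this bound deterministically.

We will process the profiles in order, removing their pieces as we go, and maintain the following.

**Invariant.** *On each block pair $\pi$, the remaining supply is the sum of simple graphs $W_{j,\pi}$, one for each remaining slot. Each symmetric difference $W_{j,\pi}\triangle I_{j,\pi}$ has maximum degree $O(\varepsilon q)$.*

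The implicit constant may grow with each profile, but there are at most $C$ profiles.

**Lemma B.2.** *Suppose the invariant holds at the start of a profile's turn. For the remaining slots of $\pi=\{B,B'\}$, prescribe integer degrees within $O(\varepsilon q)$ of the current ones. Suppose that the prescription preserves the total degree at each vertex, and that each slot has equal degree sums on $B$ and $B'$. Then edges can be exchanged between the graphs to attain these degrees while preserving the invariant.*

*Proof.* We use three phases.

First, correct the edge counts. Their errors are $O(\varepsilon q^2)$ and sum to zero. By Lemma A.3(a), it suffices to transfer $O(\varepsilon q^2)$ edges along each edge of the expander on the slots.

Second, correct the degrees on $B$. Their errors form a vertex-by-slot matrix with zero row and column sums and entries $O(\varepsilon q)$. Apply Lemma A.3(b). An elementary correction on $x,x'$ and $j,j'$ is performed by moving $xy$ from $j$ to $j'$ and $x'y$ from $j'$ to $j$, for a suitable $y$. This changes no degree on $B'$.

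Third, correct the degrees on $B'$ in the same way.

It remains to choose the edges. In any one phase, each graph undergoes at most $c\varepsilon q^2$ edge changes, for a constant $c$. Call a vertex *busy* in a graph once $10c\varepsilon q/\gamma$ of that phase's changes have touched it. At most $\gamma q/10$ vertices per block are busy in each graph.

We choose all freely selectable endpoints to be non-busy in both graphs involved. These are both endpoints in the first phase, and $y$ in the other phases. The prescribed endpoints $x,x'$ are touched only $O(\varepsilon q)$ times per graph, by Lemma A.3(b). So all vertices undergo $O(\varepsilon q)$ changes in each graph.

Given $x$ (and $x'$), property (R2) offers $\gamma q$ choices of $y$. Earlier changes spoil $O(\varepsilon q)$ of them, and at most $\gamma q/5$ are busy. A choice that keeps both graphs simple therefore exists. □

### Step 5: Building the Cores of a Profile

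Let $P$ be the current profile. If its cores have at most one vertex, they are determined by $N_P$ and $d_P$, and we go to Step 6. Otherwise, we choose for every piece $j$ of $P$ a number $c_j$ of cores, and the number $d^j(x)$ of these that contain $x$.

Consider a tight layer, between types $a$ and $b$, that is owned by $P$. All its remaining slots belong to $P$, and all other profiles that use it are finished. By (2), the remaining supply from $x\in V_a$ into $V_b$ is exactly
$$d'_P(x)\,(P_b-\mathbb 1\{a=b\}).\tag{7}$$

**Totals at blocks.** Divide $N'_P$ among the pieces in proportion to their weights, rounding so as to preserve the sum. By (W3), $c_j=(w_j+O(\varepsilon))q^2$. We need
$$\sum_{j\ni B}c_j=\sum_{x\in B}d'_P(x)\qquad\text{for each block $B$ of a thick type}.\tag{8}$$
On type $a$, the errors sum to zero by (1), and they are $O(\varepsilon N_P/\nu_a)$ by (6) and (W3). Route them by Lemma A.3(a). Shifting one unit between the two pieces of a bundle (T1) changes only the totals at the two blocks of its template. Sharing each flow as equally as possible among its bundles achieves (8) and changes each $c_j$ by $O(\varepsilon q^2)$.

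**Totals at block pairs.** In each tight layer owned by $P$, put
$$E(\pi)=\sum_{j\supseteq\pi}\big(|W_{j,\pi}|-c_j\big).$$
This weighting is null by (7) and (8). Its entries are $O(\varepsilon\lambda q^2)$ by (R1), (W4), and the invariant. Apply Lemma A.3(c), and add the moves to the numbers $c_j$, sharing each coefficient as equally as possible among the $A\lambda$ bundles (T2). This makes $E$ zero and changes each $c_j$ by $O(\varepsilon q^2)$. As in Step 3, it preserves (8) and the totals on other layers.

**Degrees of vertices.** For each block $B$ of a thick type, consider the matrix with entries
$$\frac{d'_P(x)\,c_j}{\sum_{x'\in B}d'_P(x')},\qquad x\in B,\ j\ni B.$$
By (8), its row and column sums are the integers $d'_P(x)$ and $c_j$. By integrality of flows, we can round each entry up or down while preserving these sums. Using (6), we obtain integers $d^j(x)=(w_j+O(\varepsilon))q$ with
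$$\sum_{j\ni B}d^j(x)=d'_P(x),\qquad\sum_{x\in B}d^j(x)=c_j.\tag{9}$$

For each tight layer owned by $P$ and each of its blocks $B$, form the matrix
$$E_B(x,B')=\sum_{j\supseteq\{B,B'\}}\big(\deg_{W_{j,\{B,B'\}}}(x)-d^j(x)\big),$$
where $x\in B$ and $B'$ ranges over the blocks paired with $B$ in the layer. Its row sums vanish by (7) and (9). Its column sums vanish because $E=0$. Its entries are $O(\varepsilon\lambda q)$.

Apply Lemma A.3(b). To perform an elementary correction on $x,x'$ and $B',B''$, take a bundle (T3) with pieces $j=\{B,B'\}\cup R$ and $j'=\{B,B''\}\cup R$. Add $\pm(\mathbf 1_x-\mathbf 1_{x'})$ to $d^j$ and subtract the same vector from $d^{j'}$. This preserves (9). The effects on pairs of $B$ with blocks in $R$ cancel, so only the four intended entries change, among all these matrices. Sharing the corrections among the bundles makes every $E_B$ zero and changes each $d^j(x)$ by $O(\varepsilon q)$.

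**Fitting the graphs.** We now make each graph $W_{j,\pi}$ of a piece of $P$ have degrees $d^j$. On tight layers owned by $P$, Lemma B.2 applies directly.

On any other block pair with pieces of $P$, there are $J\ge1$ other remaining slots, and $P$ has $O(J)$ pieces there. For tight layers this follows from (W4). For loose layers, it holds because there is a dummy and only $O(1)$ pieces. The excess
$$u(x)=\sum_{j\text{ of }P,\ j\supseteq\pi}\big(\deg_{W_{j,\pi}}(x)-d^j(x)\big)$$
is $O(\varepsilon qJ)$ and has equal sums on the two blocks.

Number the other slots $0,\dots,J-1$. In each block, order the vertices, and let $U_x$ be the sum of $u$ up to and including $x$. Prescribe that the degree of $x$ in slot $i$ increases by
$$\lfloor(U_x+i)/J\rfloor-\lfloor(U_x-u(x)+i)/J\rfloor.$$
These amounts are $O(\varepsilon q)$ and sum over $i$ to $u(x)$. For each $i$, they telescope to equal totals on the two blocks. So Lemma B.2 applies here as well.

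**Decomposing.** In the graph $\bigcup_\pi W_{j,\pi}$ of a piece $j$, each vertex $x$ now has exactly $d^j(x)$ neighbors in every other block. By (R1) and the invariant, the common-neighborhood condition of Theorem A.1 holds with error $O(\varepsilon)$. Since $w_j\ge1/(2M)$ and $M\ll1/\varepsilon\ll q$, this graph decomposes into cores. It has at most $C(q+1)$ vertices, so exhaustive search finds a decomposition in constant time.

Remove the pieces of $P$ and their supply. Together with the seeds, we have $N_P$ cores, and each vertex $x$ of a thick type lies in $d_P(x)$ of them.

### Step 6: Inserting the Thin Types

Give each core $P_a$ *seats* for every thin type $a$. By (1), we can fill the seats so that each vertex $z$ of a thin type occupies exactly $d_P(z)=O(1)$ of them. For now, a clique may contain a vertex twice.

Call a pair between distinct blocks *unavailable* if it contains a vertex of a thin type and has no remaining supply. Each vertex has only $O(1)$ unavailable partners in each other block. To see this, note that a type thin for $P$ is thick for no earlier profile. So no piece on such a block pair has been removed. Since Step 2, its supply has been used only by earlier executions of the present step, each of which takes at most two pairs, as shown below.

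We eliminate two kinds of *conflicts*.

1. Two positions in one clique, at least one of them a seat, hold vertices that lie in the same block or form an unavailable pair.
2. Two positions in one clique, at least one of them a seat, occupy the same block pair as two positions in another clique.

Take a seat involved in a conflict, of the first kind if there is one. Let it belong to the clique $Q$ and hold the vertex $z$. Call two cliques *near* if they meet a common block. We seek a seat of the same type, in a clique $Q'$ and holding a vertex $z'$, such that

- $Q'$ is not near any clique meeting the block of $z$,
- $Q$ is not near any clique meeting the block of $z'$, and
- $z$ has no unavailable partner in $Q'$, and $z'$ has none in $Q$.

Every block meets $O(qN_P/L)$ cliques of $P$, and a block of a thin type meets $O(q)$. The first two requirements thus exclude $O(q^2N_P/L)$ seats.

For the third, we count the positions held by unavailable partners of a fixed vertex. In a thick type $b$, there are $O(\nu_b)$ such partners, each in $O(N_P/n_b)$ cliques. In a thin type, the $O(N_P)$ vertices with $d_P>0$ form $O(1)$ intervals in the sorted order. They therefore meet $O(N_P/q)$ blocks, and each of them holds $O(1)$ seats. So the third requirement excludes $O(N_P/q)$ seats.

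There are at least $N_P$ seats of the right type, so a suitable one exists. Exchange $z$ and $z'$. Neither seat is now in a conflict of the first kind. If no conflict of the first kind existed, the two new cliques meet no common block, and the first two requirements ensure that neither seat is in a conflict of the second kind. Conflicts not involving these seats are unaffected. After polynomially many exchanges, all conflicts are gone.

The cliques are now sets, and no new pair lies inside a block. Each block pair involving a thin type is used by at most one clique. That clique uses at most two of its pairs, since only a seed has two vertices in one block. These pairs have positive remaining supply. Remove each from a graph $W_{j,\pi}$ that contains it. The invariant is preserved, and we proceed to Step 5 for the next profile.

When all profiles are finished, only the dummy slots remain. All supply inside blocks and on tight layers has been used. On loose layers, the unused supply consists of the dummies' graphs, which are simple. Thus (5) holds, and the cliques have the prescribed $N_P$ and $d_P$. For fixed $C$, there are polynomially many $P$-sets, bundles, and pieces, and every step runs in deterministic polynomial time. This proves Theorem 3.2. □
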